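# When the Phase Alone Stabilizes a Programmable Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable oscillator converges to a stored periodic motion through position and velocity feedback, while its phase selects the point to be followed. This paper asks when the phase can supply the convergence by itself. Consider linear shape dynamics with no Jordan block at a nonzero harmonic of the motion. We prove that a phase law can make the motion globally asymptotically stable exactly when no mode is exponentially unstable and every undamped mode receives a nonconstant forcing. A sampled law then does so while keeping tempo and timing within any $\varepsilon$ of their nominal values. It removes an undamped error of size $R$ in time $O(1+R\varepsilon^{-\nu})$, where $\nu$ is an explicit resonance index. This order is optimal for large $R$ when the undamped part is diagonalizable. In particular, replaying stored accelerations, with no position or velocity gain, suffices for every smooth motion that is not confined to a hyperplane. We also determine when a smooth memoryless phase law gives global asymptotic and local exponential stability. For nonlinear plants, re-timing the stored input locally stabilizes an open dense subset of the periodic motions with controllable linearization.

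## I. Introduction

Robots that walk or assist in rehabilitation often obtain their reference trajectories from a central pattern generator (CPG). The CPG of Pasandi, Sadeghian, Keshmiri and Pucci [1] is built on an oscillator with two parts. A *shape dynamic* pulls $n$ joints toward a point of the stored motion. A *phase dynamic*, shared by all joints, moves that point.

Theorem 1 of [1] shows that the oscillator still converges when the phase feedback is switched off. We study the opposite extreme: **if the shape gains are switched off, or fail to stabilize, can one phase variable bring all $2n$ shape states to the desired motion?**

Such a generator only replays its stored input, slightly early or late. Every pointwise constraint satisfied by that input is therefore satisfied during transients, including coupled and nonconvex constraints. The difficulty is that one scalar must control every joint. At resonances, moreover, some errors do not respond to the timing at first order.

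The paper makes three contributions.

- First, for linear shape dynamics without Jordan blocks at nonzero harmonics, it gives a necessary and sufficient condition for global stabilization through the phase, resonances included. For a diagonalizable undamped part, it also finds the exact order of the settling time from large errors.
- Second, it characterizes when a smooth memoryless law gives global asymptotic and local exponential stability, and when the phase law of [1] survives the loss of damping.
- Third, it shows that timing alone locally stabilizes a generic periodic motion of any smooth plant, among the motions with controllable linearization.

Sections II–IV cover earlier work, notation and the model. Sections V–VII state the results, Section VIII gives examples, and Section IX concludes. The proofs are collected in the appendices.

## II. Related Work

Earlier results fall into three groups.

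1. **Phase adaptation around a stable tracker.** Movement primitives [2], maneuver regulation [3], gradient update laws [4] and the oscillator of [1] adapt a phase, but their tracking error already decays without the adaptation. Recent synthesis of globally stable cycles [5] designs the vector field itself. Here the shape dynamic is given and need not be stable.
2. **Clock-driven locomotion.** Komsuoğlu and Koditschek [6] prove local stability for a damped hopper driven by a clock without feedback. Phase resetting [7] and time scaling [8] use timing in walking models, together with control of the joint trajectories. These works treat particular mechanisms.
3. **Bounded control of linear systems.** Sussmann, Sontag and Yang [9] show that small bounded feedback globally stabilizes every stabilizable linear system without exponentially unstable modes. Periodic linear systems are treated in [10]. In both works the input is free and enters linearly.

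Theorem 1 below is the counterpart of [9] when the only available inputs are re-timings of one signal. It covers cases where the linearization is not stabilizable, to which the linear theory does not apply.

Several tools are borrowed. Reaching uncontrollable directions through higher-order terms follows the power series method [11, Ch. 8]. The law in Theorem 2 uses damping control [12] and forwarding [13], [14]. The feedback in Theorem 3 is a weighted Gramian design [10], [15]. The new ingredients are the moment lemma for time lags, the index $\nu$ with its matching bounds, and the density statement of Theorem 3.

## III. Notations and Definitions

- A dot denotes $d/dt$ and a prime denotes $d/d\varphi$. Smooth means $C^\infty$.
- The *undamped subspace* $\mathcal V$ of a real matrix $A$ is the real spectral subspace of its eigenvalues on the imaginary axis, zero included. The spectral projection onto $\mathcal V$ is $\Pi$.
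- Throughout, $0<\varepsilon\le 1/2$. An *$\varepsilon$-timing* is a Lipschitz function $\varphi(t)$ with $|\dot\varphi-1|\le\varepsilon$ and $|\varphi(t)-\varphi(0)-t|\le\varepsilon$.
- For a state $x$ and a $T$-periodic motion $q$, the error is $e=x-q(\varphi)$.
- The motion is *globally asymptotically stable* (GAS) if $e(t)\to0$ from every initial condition, and $\sup_{t\ge0}\|e(t)\|\to0$ as $e(0)\to0$, uniformly in $\varphi(0)$.
- It is *locally exponentially stable* (LES) with rate $\lambda>0$ if $\|e(t)\|\le Ce^{-\lambda t}\|e(0)\|$ for all small $e(0)$.

## IV. Background

### A. The Programmable Oscillator

For a $T$-periodic motion $f:\mathbb R\to\mathbb R^n$, the oscillator of [1] is

$$\ddot s=f''(\varphi)-B\big(\dot s-f'(\varphi)\big)-K\big(s-f(\varphi)\big),\tag{1a}$$

$$\dot\varphi=1+\gamma\Big((s-f(\varphi))^\top Kf'(\varphi)+(\dot s-f'(\varphi))^\top f''(\varphi)\Big),\tag{1b}$$

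with positive definite $B$ and $K$. We allow arbitrary real $B,K$ and leave the phase law free.

Put $F=f''+Bf'+Kf$, $x=(s,\dot s)$, $q=(f,f')$ and $u=(0,F)$. The system becomes

$$\dot x=Ax+u(\varphi),\qquad \dot\varphi=1+w,\qquad u=q'-Aq,\tag{2}$$

where $A=\begin{bmatrix}0&I\\-K&-B\end{bmatrix}$. Theorems 1 and 2 hold for (2) with any real square matrix $A$. The error satisfies

$$\dot e=Ae-q'(\varphi)w.\tag{3}$$

This equation is nonlinear, because $\varphi$ depends on $w$.

### B. Phase Laws

A *memoryless law* is a function $w(e,\varphi)$ that is $T$-periodic in $\varphi$ and vanishes at $e=0$.

A *sampled law* has a block length $L$, which is a multiple of $T$. Whenever $\varphi$ reaches a multiple of $L$, the law reads $e$ and selects a smooth *lag profile* $\tau$ with compact support in $(0,L)$. Until the next reading it applies

$$\dot\varphi=\frac1{1+\tau'(\varphi \bmod L)}.$$

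Before the first reading, $\dot\varphi=1$. The selection need not be continuous in $e$.

## V. Phase-Stabilized Oscillator

Consider two conditions on (2).

- **C1)** No eigenvalue of $A$ has positive real part.
- **C2)** If $p\neq0$ is a complex vector with $p^\top A=\lambda p^\top$ and $\operatorname{Re}\lambda=0$, then $p^\top u(\varphi)$ is not constant.

Define

$$a(\varphi)=\Pi q'(\varphi),\qquad b(\varphi)=\big(e^{-A\varphi}a(\varphi)\big)'=e^{-A\varphi}\Pi u'(\varphi),$$

and let $\mathcal E\subseteq\mathcal V$ be the span of the values of $b$. The *resonance index* is

$$\nu=\min\{k\ge1:\ \mathcal E+A\mathcal E+\dots+A^{k-1}\mathcal E=\mathcal V\}.$$

**Theorem 1.** *For the system (2), assume that*

- *A1.1) $q$ is smooth and $T$-periodic, and*
- *A1.2) every eigenvalue of $A$ of the form $2\pi ik/T$, with $k$ a nonzero integer, is semisimple.*

*Then the following hold, with a constant $C$ that depends only on $A$ and $q$.*

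1. *If from every $x(0)$ some measurable $\varphi(t)$ makes $x(t)$ converge to the curve of $q$, then C1 and C2 hold.*
2. *If C1 and C2 hold, then $\nu$ is finite, and for every $\varepsilon$ some sampled law makes the motion GAS using only $\varepsilon$-timings. Under this law,*
$$\Pi e(t)=0\quad\text{and}\quad\varphi(t)=\varphi(0)+t\qquad\text{for all }t\ge C\big(1+\varepsilon^{-\nu}\|e(0)\|\big).$$
3. *Suppose C1 and C2 hold, $\mathcal V\ne\{0\}$, and $A|_{\mathcal V}$ is diagonalizable over $\mathbb C$. For every $R\ge C$ there is an initial condition with $\|e(0)\|=R$ from which no $\varepsilon$-timing achieves $\Pi e=0$ before time $\varepsilon^{-\nu}R/C$.*

Appendix A contains the proof. Items 1 and 2 together say that if unrestricted phase jumps can attract every state to the motion, then arbitrarily small timing corrections can do so too, with stability and no residual phase shift.

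**Remark 1.** For symmetric positive semidefinite $B$ and $K$, both A1.2 and C1 are automatic. Indeed, $s^\top Ks+\|\dot s\|^2$ is nonincreasing along unforced motions, so their velocities are bounded. Thus C2 decides the question on the whole closure of the set of symmetric gains allowed in [1].

**Remark 2.** Suppose no two distinct eigenvalues of $A|_{\mathcal V}$ differ by a multiple of $2\pi i/T$. Then $A|_{\mathcal V}$ is a polynomial in $e^{-AT}|_{\mathcal V}$. Since $b(\varphi+T)=e^{-AT}b(\varphi)$, the space $\mathcal E$ is $A$-invariant, and C2 gives $\nu=1$. A larger index therefore requires a resonance.

## VI. Memoryless Phase Laws

Exponential stability under a differentiable memoryless law needs more than C2.

- **C3)** The vectors $e^{-A\varphi}a(\varphi)$, $\varphi\in\mathbb R$, span $\mathcal V$.

This condition holds whenever $\nu=1$.

**Theorem 2.** *For the system (2), assume A1.1 and C1.*

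1. *If C3 holds, then for every $\varepsilon$ some smooth memoryless law with $|w|<\varepsilon$ makes the motion GAS and LES.*
2. *If C3 fails, no $C^1$ memoryless law makes the motion LES.*
3. *If $B=B^\top\succeq0$, $K=K^\top\succ0$ and $\gamma>0$, the motion is GAS for the oscillator (1) if and only if C3 holds.*

Appendix B contains the proof. The law in item 1 bounds the tempo deviation but not the accumulated phase shift.

## VII. Input Replay for Nonlinear Plants

Let $\dot x=X(x,u)$ be a smooth plant with $x\in\mathbb R^d$ and $u\in\mathbb R^m$. A *gait* is a smooth $T$-periodic pair $(q,u)$ with $q'=X(q,u)$. Replaying its input gives

$$\dot x=X\big(x,u(\varphi)\big),\qquad\dot\varphi=1+w.\tag{4}$$

Along the gait, put $A(t)=\partial_xX$ and $Y(t)=\partial_uX$, and let $\dot\Phi=A(t)\Phi$ with $\Phi(0)=I$.

The gait is *regular* if its linearization is controllable on $[0,T]$, that is, if the columns of $\Phi(t)^{-1}Y(t)$, $0\le t\le T$, span $\mathbb R^d$. It is *timing-regular* if the vectors

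$$\beta(t)=\Phi(t)^{-1}Y(t)u'(t),\qquad t\ge0,$$

span $\mathbb R^d$.

**Theorem 3.** *For every smooth plant and every period $T$, the following hold.*

1. *Among the regular gaits, the timing-regular ones are open and dense in the $C^\infty$ topology.*
2. *For every timing-regular gait, every $\varepsilon$ and every prescribed rate, some smooth memoryless law with $|w|<\varepsilon$ makes the gait LES for (4) with that rate.*

Appendix C contains the proof. Every periodic motion of a fully actuated robot is regular. Hence a generic such motion can be stabilized by replaying its torques, with feedback acting only on the clock. The region of attraction depends on the gait, on $\varepsilon$ and on the rate.

## VIII. Examples

### A. Acceleration Replay

For $B=K=0$, equation (1a) is $\ddot s=f''(\varphi)$, and $\Pi=I$. Condition C2 says that $f$ lies in no affine hyperplane. In that case $\nu=1$ by Remark 2. From any initial positions and velocities, an $\varepsilon$-timing then gives

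$$s(t)=f(t+\varphi(0))\qquad\text{for }t\ge C\big(1+\|e(0)\|/\varepsilon\big).$$

The acceleration vector is always one of those of the stored motion. By Theorem 2, a smooth oscillator with $2n+1$ states also converges globally.

### B. Resonant Motions

Take $B=0$, $K=\operatorname{diag}(4,1)$ and $f=(\cos\varphi,\cos2\varphi)$. Substitution shows that

$$s(t)=f(t)+c\,(\cos2t,\cos t),\qquad\varphi=t$$

solves (1) for all $c$ and $\gamma$. Thus C3 fails, and no $C^1$ memoryless law gives exponential stability.

However, $F=(3\cos\varphi,-3\cos2\varphi)$ satisfies C2. The coordinates of $b$ are nonzero multiples of $\sin\varphi\sin2\varphi$ (twice), $\sin\varphi\cos2\varphi$ and $\cos\varphi\sin2\varphi$. Hence $\dim\mathcal E=3$ and $\nu=2$. A sampled law reaches the motion in finite time, and for large $R$ the best worst-case time with $\varepsilon$-timings has order $R/\varepsilon^2$.

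The index can be arbitrarily large. Keep $B=0$ and use one joint for each pair $1\le j<i\le m$, with stiffness $(2^i+2^j)^2$ and motion $\cos((2^i-2^j)\varphi)$. The stiffnesses are distinct and each joint has nonconstant forcing, so C2 holds. The coordinates of $b$ contain only the $m$ frequencies $2^{i+1}$. Therefore $\dim\mathcal E\le2m$, while $\dim\mathcal V=m(m-1)$, and $\nu\ge(m-1)/2$.

### C. Replay of the Zero-Moment Point

Let $s$ be the horizontal position of a center of mass at constant height $h$. Take $B=0$ and $K=-(g/h)I$. Then

$$s-\tfrac hg\ddot s=f(\varphi)-\tfrac hgf''(\varphi),$$

so the zero-moment point (ZMP) of this simplified model always equals the planned one at the current phase.

Condition C1 fails, which excludes global convergence. Since $A$ has real eigenvalues, the argument of Remark 2 shows that the span of $\beta$ is $A$-invariant. It therefore contains all vectors $(0,F'(\varphi))$ and $(F'(\varphi),0)$. By Theorem 3, timing gives local exponential stability whenever the planned ZMP lies in no affine hyperplane.

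## IX. Conclusion

Under A1.2, the phase alone can globally stabilize a linear programmable oscillator exactly when C1 and C2 hold. Resonance can slow the convergence and rule out exponential stability under differentiable memoryless laws, but it does not prevent stabilization. For nonlinear plants the result is local and generic.

The laws preserve pointwise constraints on the replayed input. They do not enforce the position and velocity limits handled by the bounded-output oscillator of [1]. We have not determined whether A1.2 can be removed.

## Appendix A: Proof of Theorem 1

### A. C1 and C2 are necessary

Let $p^\top A=\lambda p^\top$ with $p\ne0$, and put $z=p^\top x$. Then $\dot z=\lambda z+p^\top u(\varphi)$.

If $\operatorname{Re}\lambda>0$ and $|z(0)|>\max|p^\top u|/\operatorname{Re}\lambda$, then $|z|\to\infty$ for every $\varphi(t)$.

If $\operatorname{Re}\lambda=0$ and $p^\top u$ is constant, then $|z(t)-p^\top q(t)|$ is constant for every $\varphi(t)$. When it exceeds $2\max|p^\top q|$, the state stays away from the curve of $q$. This proves item 1.

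### B. The effect of a lag

From now on assume C1 and C2. If $\mathcal V=\{0\}$, the law $w=0$ suffices, so let $\mathcal V\neq\{0\}$.

The space $\sum_jA^j\mathcal E$ is $A$-invariant, and hence contains every $\Pi u'(\varphi)=e^{A\varphi}b(\varphi)$. If it were a proper subspace of $\mathcal V$, a left eigenvector of $A|_{\mathcal V}$ would annihilate it. Composing that eigenvector with $\Pi$ would contradict C2. Thus $\nu$ is finite.

Consider a timing with $\varphi(0)=0$ and $|\dot\varphi-1|\le1/2$, and write $t=\varphi+\tau(\varphi)$. Since $w\,dt=-\tau'd\varphi$, equation (3) gives

$$\frac{d}{d\varphi}\big(e^{-At}\Pi e\big)=\tau'e^{-A\tau}e^{-A\varphi}a(\varphi).$$

Put $G(\tau)=\int_0^\tau e^{-Ar}dr$. Integration by parts yields

$$e^{-At}\Pi e(t)=\Pi e(0)+G(\tau(\varphi))e^{-A\varphi}a(\varphi)-\int_0^\varphi G(\tau(\psi))b(\psi)\,d\psi.\tag{5}$$

A profile supported in $(0,L)$ therefore acts over one block by

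$$\Pi e\mapsto e^{AL}\big(\Pi e+D(\tau)\big),\tag{6}$$

where

$$D(\tau)=-\sum_{k\ge1}\frac{(-A)^{k-1}}{k!}\,m_k(\tau),\qquad m_k(\tau)=\int\tau(\varphi)^kb(\varphi)\,d\varphi\in\mathcal E.\tag{7}$$

By periodicity, (6) holds on every block. Both $D$ and the moments $m_k$ are additive over profiles with disjoint supports.

### C. Every small displacement can be produced

We use the following consequence of Brouwer's theorem.

**(∗)** If a map $\Theta$ from a finite-dimensional space to itself is continuous near $0$ and $\Theta(y)=y+o(\|y\|)$, then every small $z$ equals $\Theta(y)$ for some $\|y\|\le2\|z\|$.

Indeed, $y\mapsto z+y-\Theta(y)$ maps that ball into itself.

**Lemma 1.** *If $p$ is real and $p^\top b(\varphi)\ge0$ for all $\varphi>\varphi_*$, then $p\perp\mathcal E$.*

*Proof.* The function $g(\varphi)=p^\top e^{-A\varphi}a(\varphi)$ is nondecreasing for $\varphi>\varphi_*$. Write $A|_{\mathcal V}=S+N$ with commuting semisimple and nilpotent parts. Then

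$$g(\varphi)=\sum_j\varphi^jc_j(\varphi),\qquad c_j(\varphi)=\tfrac1{j!}\,p^\top(-N)^je^{-S\varphi}a(\varphi),$$

and each $c_j$ is real and almost periodic.

The function $a$ is $T$-periodic with mean zero. Hence the mean of $e^{-S\varphi}a(\varphi)$ lies in the sum of the generalized eigenspaces of the eigenvalues $2\pi ik/T$, $k\ne0$. By A1.2, $N$ vanishes there. So $c_j$ has mean zero for every $j\ge1$.

Suppose some $c_j$ with $j\ge1$ is nonzero, and take the largest such $j$. A nonzero almost periodic function of mean zero stays below a negative constant along a sequence tending to $+\infty$. Along that sequence $g\to-\infty$, contradicting monotonicity.

Thus $g=c_0$ is almost periodic and eventually monotone, so it is constant. Therefore $p^\top b=g'\equiv0$. ∎

**Lemma 2 (moments).** *For every $k\ge1$, every $\varphi_*$ and all $y_1,\dots,y_k\in\mathcal E$, there is a smooth $\tau$ with compact support in $(\varphi_*,\infty)$ such that $m_j(\tau)=y_j$ for $1\le j\le k$.*

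*Proof.* Fix a smooth nonzero $\chi\ge0$ supported in $[0,1]$. Put $\kappa_j=\int\chi^j>0$ and

$$v(\varphi,c)=\big(\kappa_jc^jb(\varphi)\big)_{j=1}^k\in\mathcal E^k,\qquad\varphi>\varphi_*,\ c\in\mathbb R.$$

Suppose $(p_1,\dots,p_k)\in\mathcal E^k$ has nonnegative inner product with all these vectors. For each fixed $c$, Lemma 1 gives $\sum_j\kappa_jc^jp_j=0$. Hence all $p_j$ vanish. The convex cone generated by the vectors $v(\varphi,c)$ thus lies in no half-space, so it equals $\mathcal E^k$.

Choose finitely many $v_i=v(\varphi_i,c_i)$ that generate $\mathcal E^k$ as a cone. This property survives small perturbations, so the $\varphi_i$ can be taken distinct. Express the vectors of a basis, and their negatives, as nonnegative combinations of the $v_i$. This gives continuous, positively homogeneous functions $l_i\ge0$ with $y=\sum_il_i(y)v_i$. Set

$$\tau_y(\varphi)=\sum_{i:\,l_i(y)>0}c_i\,\chi\!\left(\frac{\varphi-\varphi_i}{l_i(y)}\right).$$

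For small $y$ the bumps are disjoint, and

$$m_j(\tau_y)=\sum_il_i(y)\,c_i^j\int_0^1\chi(r)^j\,b\big(\varphi_i+l_i(y)r\big)\,dr.$$

The vector of these moments is continuous in $y$ and equals $y+O(\|y\|^2)$. By (∗), all small targets are attained. The identity $m_j(\sigma\tau)=\sigma^jm_j(\tau)$ then gives all targets. ∎

**Lemma 3.** *There are a multiple $L$ of $T$ and a constant $C_0$ such that every small $z\in\mathcal V$ equals $D(\tau)$ for some smooth $\tau$ supported in $(0,L)$ with $\|\tau\|_{C^1}\le C_0\|z\|^{1/\nu}$.*

*Proof.* Choose a basis $d_i=A^{k_i-1}\xi_i$ of $\mathcal V$, with $\xi_i\in\mathcal E$ and $1\le k_i\le\nu$. Repeated use of Lemma 2 gives profiles $\tau_i^\pm$, with pairwise disjoint supports in some $(0,L)$, such that

$$m_j(\tau_i^\pm)=0\quad(j<k_i),\qquad m_{k_i}(\tau_i^\pm)=\pm(-1)^{k_i}k_i!\,\xi_i.$$

By (7), $D(\sigma\tau_i^\pm)=\pm\sigma^{k_i}d_i+O(\sigma^{k_i+1})$ as $\sigma\downarrow0$. For $y=\sum y_id_i$, take

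$$\tau_y=\sum_{i:\,y_i\ne0}|y_i|^{1/k_i}\,\tau_i^{\operatorname{sgn}y_i}.$$

Then $D(\tau_y)$ is continuous in $y$ and equals $y+o(\|y\|)$, while $\|\tau_y\|_{C^1}=O(\|y\|^{1/\nu})$. Now apply (∗). ∎

### D. The motion is GAS

Choose $c>0$, independent of $\varepsilon$, so that Lemma 3 gives $\|\tau\|_{C^1}\le\varepsilon/2$ whenever $\|z\|\le r:=c\varepsilon^\nu$. Any concatenation of such profiles is an $\varepsilon$-timing, with zero lag at the block ends.

Let $M=e^{AL}|_{\mathcal V}$, and let $\mathcal B$ be the closed ball of radius $r$ in $\mathcal V$. Put

$$\mathcal R_0=\{0\},\qquad\mathcal R_k=\sum_{j=0}^{k-1}M^{-j}\mathcal B.$$

The set $\mathcal R_k$ is compact and convex. Its support function is $r\sum_{j<k}\|Q^jp\|$, where $Q$ is the adjoint of $M^{-1}$ on $\mathcal V$.

Let $\ell=\dim\mathcal V$. All eigenvalues of $Q^j$ have modulus one. Its characteristic polynomial therefore has coefficients bounded by $2^\ell$ and a constant term of modulus one. The Cayley–Hamilton theorem gives

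$$\|p\|\le2^\ell\sum_{i=1}^{\ell}\|Q^{ij}p\|.$$

Summing over the integers $0\le j\le(k-1)/\ell$, we obtain

$$\frac k\ell\|p\|\le\ell\,2^\ell\sum_{j<k}\|Q^jp\|.$$

Hence $\mathcal R_k$ contains the ball of radius $kr/(\ell^22^\ell)$.

We now define the law. At a reading, take the least $k$ with $\Pi e\in\mathcal R_k$. If $k=0$, use $\tau=0$. Otherwise write $\Pi e=\sum_{j<k}M^{-j}z_j$ with $z_j\in\mathcal B$, and use a profile from Lemma 3 with $D(\tau)=-z_0$. By (6), the next value of $\Pi e$ lies in $\mathcal R_{k-1}$.

The first reading occurs within time $L$, and the error grows by at most a fixed factor before it. The time bound in item 2 follows. Afterwards $w=0$ and $e$ lies in the stable subspace of $A$, so $e\to0$.

For small $e(0)$, the first value of $\Pi e$ lies in $\mathcal R_1$. At most one nonzero profile is used, and it has $|w|=O(\|e(0)\|^{1/\nu})$. Equation (3) then gives $\sup_t\|e(t)\|=O(\|e(0)\|^{1/\nu})$. This proves stability and completes item 2.

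### E. The settling time is optimal

Choose a unit vector $p\in\mathcal V$ orthogonal to $\mathcal E+\dots+A^{\nu-2}\mathcal E$. For $\nu=1$ this space is $\{0\}$. Start from $\varphi(0)=0$ and $e(0)=Rp$.

Under the assumptions of item 3, both $e^{-A\varphi}a(\varphi)$ and $b(\varphi)$ are bounded. In the power series of $p^\top G(\tau)b$, all terms of degree below $\nu$ in $\tau$ vanish. Thus $p^\top G(\tau)b=O(\varepsilon^\nu)$ for $|\tau|\le\varepsilon$.

If $\Pi e(t)=0$, then (5) and $\varphi\le3t/2$ give $R\le C_1(1+\varepsilon^\nu t)$, with $C_1$ independent of $\varepsilon$ and $R$. For $R\ge2C_1$, this forces $t\ge\varepsilon^{-\nu}R/(2C_1)$. ∎

## Appendix B: Proof of Theorem 2

### A. C3 gives a smooth law

It suffices to stabilize $\Pi e$ by a law depending on $(\Pi e,\varphi)$. The remaining component is an exponentially stable linear system driven by $q'(\varphi)w$.

In real Jordan coordinates, $A|_{\mathcal V}$ is block lower triangular with skew-symmetric diagonal blocks. We add one block at a time. Let $\zeta$ collect the blocks already treated, and let $z$ be the next one:

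$$\dot\zeta=A_1\zeta-a_1(\varphi)w,\qquad\dot z=Sz+A_2\zeta-a_2(\varphi)w,\qquad S^\top=-S.$$

Suppose a smooth memoryless law $w_1(\zeta,\varphi)$ with $\sup|w_1|<\varepsilon$ makes $\zeta=0$ GAS and LES. Initially $\zeta$ is empty and $w_1=0$. Along the solutions with $w=w_1$, define

$$V_1(\zeta,\varphi)=\int_0^\infty\|\zeta(t)\|^2dt,\qquad\Psi(\zeta,\varphi)=\int_0^\infty e^{-St}\big(A_2\zeta-a_2w_1\big)(t)\,dt.$$

By LES and the variational equations, $\zeta(t)$ and its derivatives of every order with respect to the initial data decay exponentially, and the derivatives of $\varphi(t)$ stay bounded. These estimates are locally uniform. Hence $V_1$ and $\Psi$ are smooth and periodic in $\varphi$, and both vanish at $\zeta=0$. Since $\|\dot\zeta\|$ is bounded by a constant multiple of $\|\zeta\|$, we also have $V_1\ge c\|\zeta\|^2$ for some $c>0$.

Put $Z=z+\Psi$ and $U=V_1+\|Z\|^2/2$. The function $U$ is positive definite in $(\zeta,z)$ and proper, with $\varphi$ taken modulo $T$. For an arbitrary input $w$,

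$$\dot Z=SZ+g\,(w-w_1),\qquad\dot U=-\|\zeta\|^2+H\,(w-w_1),\tag{8}$$

where

$$g=-a_2-(\partial_\zeta\Psi)a_1+\partial_\varphi\Psi,\qquad H=-(\partial_\zeta V_1)a_1+\partial_\varphi V_1+Z^\top g.$$

Take $w=w_1-\delta\tanh H$, with $\delta>0$ small enough that $\sup|w|<\varepsilon$. Then $\dot U\le0$. On a complete solution with $\dot U\equiv0$, we have

$$\zeta=0,\qquad w=0,\qquad\dot z=Sz,\qquad z^\top g(0,\varphi)=0.$$

We show that $z=0$. Let $\tilde A$ and $\tilde a=(a_1,a_2)$ be the data of the $(\zeta,z)$ subsystem, and put $J(\varphi)=[\partial_\zeta\Psi(0,\varphi),\ I]$. Then $g(0,\varphi)=-J\tilde a$. Linearizing the first identity of (8) with $w=0$ gives

$$J'+J\tilde A=SJ-g(0,\varphi)\,[\partial_\zeta w_1(0,\varphi),\ 0].$$

The row vector $P(t)=z(t)^\top J(\varphi(t))$ therefore satisfies $\dot P=-P\tilde A$ and $P\tilde a=0$. Thus

$$P(0)e^{-\tilde At}\tilde a(t+\varphi(0))\equiv0.$$

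The subsystem is a quotient of the system on $\mathcal V$, so it inherits C3. Hence $P(0)=0$, and so $z=0$. LaSalle's principle gives GAS.

The same argument applies to the linearized closed loop, with the quadratic part of $U$ as Lyapunov function. That periodic linear system is asymptotically stable, hence exponentially stable. This gives LES and completes the induction.

### B. C3 is necessary

Suppose $0\ne p\in\mathcal V$ and $p^\top e^{-A\varphi}a(\varphi)\equiv0$. For any $C^1$ memoryless law, the linearization along $e=0$, $\varphi=t$ is

$$\dot e=Ae-q'(t)\,\partial_ew(0,t)\,e.$$

Along its solutions, $p^\top e^{-At}\Pi e(t)$ is constant. Since $e^{-At}\Pi$ grows at most polynomially, the solution starting at $p$ cannot decay exponentially. But differentiating the LES estimate at $e(0)=0$ would give such decay.

### C. The gradient law

Use the inner product with matrix $\operatorname{diag}(K,I)$. The law (1b) is $w=\gamma\langle q',e\rangle$, and, as in [1],

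$$\frac{d}{dt}\frac{\langle e,e\rangle}{2}=-(\dot s-f')^\top B(\dot s-f')-\gamma\langle q',e\rangle^2.$$

In this inner product $e^{At}$ is a contraction for $t\ge0$. It is therefore an isometry on $\mathcal V$, and $\mathcal V$ is orthogonal to the stable subspace. The complete solutions of constant norm are thus exactly those with $\varphi=t+\varphi_0$, $e=e^{At}e_0$, $e_0\in\mathcal V$, and

$$\big\langle e^{-At}a(t+\varphi_0),e_0\big\rangle\equiv0.$$

A nonzero solution of this kind exists exactly when C3 fails, and it does not converge. If none exists, LaSalle's principle gives GAS. ∎

## Appendix C: Proof of Theorem 3

### A. Timing-regular gaits are open and dense

Timing-regularity is witnessed by finitely many independent vectors, so it is an open condition. The same is true of regularity.

Take any nonempty open set of regular gaits. Choose in it a gait for which the dimension $r$ of the span of $\beta|_{[0,T]}$ is largest, and suppose $r<d$. Pick $t_1,\dots,t_r\in(0,T)$ such that the $\beta(t_i)$ form a basis of this span, and pick $p\ne0$ orthogonal to it. By regularity there are a further time $t_0\in(0,T)$ and a vector $h$ with

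$$p^\top\Phi(t_0)^{-1}Y(t_0)h=1.$$

Write $\beta(t_0)=\sum_{i=1}^r\alpha_i\beta(t_i)$.

Regularity also gives a fixed $d$-dimensional space $\mathcal U$ of smooth inputs, supported in $(0,T)$, on which the derivative of the endpoint map $u\mapsto x(T)$ is invertible. Extend these inputs periodically.

Choose a smooth periodic $\mu$ that vanishes near $t_1,\dots,t_r$ and satisfies $\mu'(t_0)=h$ and $\|\mu\|_\infty\le\eta$. This is possible for arbitrarily small $\eta$. The implicit function theorem gives a smooth family of gaits with the same initial state and inputs

$$u_\sigma=u+\sigma\mu+v_\sigma,\qquad v_\sigma\in\mathcal U,\quad v_0=0.$$

At $\sigma=0$ we have $\|\partial_\sigma v_\sigma\|_{C^1}=O(\eta)$. The $\sigma$-derivatives of $q$, $\Phi$ and $Y$ are also $O(\eta)$ on $[0,T]$. The constants in these bounds do not depend on $\mu$. Consequently,

$$\rho_\sigma=\beta_\sigma(t_0)-\sum_{i=1}^r\alpha_i\beta_\sigma(t_i)$$

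satisfies $\rho_0=0$ and $p^\top\partial_\sigma\rho_\sigma|_{\sigma=0}=1+O(\eta)$.

Fix $\eta$ so small that this number is nonzero. For small $\sigma\ne0$, the vectors $\beta_\sigma(t_1),\dots,\beta_\sigma(t_r)$ and $\rho_\sigma/\sigma$ are independent, and the perturbed gait lies in the chosen open set. This contradicts the maximality of $r$. Hence $r=d$, which proves density.

### B. Timing-regular gaits can be stabilized

The error of (4) obeys

$$\dot e=A(\varphi)e-q'(\varphi)w+O(\|e\|^2).$$

We have $(\Phi^{-1}q')'=\beta$ and $\beta(t+T)=\Phi(T)^{-1}\beta(t)$. Thus the values of $\Phi^{-1}q'$ span $\mathbb R^d$ on every half-line $[\varphi,\infty)$. For all large $\lambda$, the matrix

$$W(\varphi)=\int_\varphi^\infty e^{-2\lambda(\psi-\varphi)}\,k(\varphi,\psi)k(\varphi,\psi)^\top d\psi,\qquad k(\varphi,\psi)=\Phi(\varphi)\Phi(\psi)^{-1}q'(\psi),$$

is smooth, $T$-periodic and positive definite. It satisfies

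$$W'=2\lambda W+AW+WA^\top-q'q'^\top.$$

Take $w=\varepsilon\tanh\big(q'^\top W^{-1}e/\varepsilon\big)$ and $V=e^\top W^{-1}e$. Then

$$\dot V=-2\lambda V-\big(q'^\top W^{-1}e\big)^2+O(\|e\|^3).$$

The gait is LES with every rate below $\lambda$, and $\lambda$ can be arbitrarily large. ∎
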